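# The Oracle Complexity of the Passty and Barycentric-Proximal Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a monotone inclusion can be solved by evaluating the map of Passty's scheme, or that of the barycentric-proximal method with equal parameters, at arbitrary points and with arbitrary step sizes. To each solution of $0\in x+(A\underset{e}{+}B)x$, where $A\underset{e}{+}B$ is the extended sum, we attach a modulus that tends to zero without any qualification condition. In an infinite-dimensional Hilbert space, over the pairs with modulus at most $\omega$, the best worst-case squared error of a deterministic method after $n$ rounds is of order $\omega(1/n)$. The lower bound already holds for Lipschitz convex-concave functions. The order becomes $\omega(1/n^2)$ if $A$ and $B$ are subdifferentials, or if their resolvents can be evaluated separately. For bounded operators, the ergodic rate $n^{-1/2}$ of the two schemes is optimal in the same sense. This rate is also optimal, whatever the batch size, for randomized methods with bounded queries that evaluate resolvents of freshly sampled terms of a sufficiently large sum.

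*Mathematics Subject Classification.* 47H05, 47J25, 90C25, 90C47, 90C60.

*Key words and phrases.* Maximal monotone operators, enlargements, extended sum, splitting methods, ergodic convergence, lower complexity bounds.

## 1. Introduction and preliminaries

Convex programs, zero-sum games and variational inequalities all lead to inclusions governed by two maximal monotone operators $A$ and $B$ whose resolvents are easy to compute. The simplest ways to use these resolvents are to compose them, as in the scheme of Passty [16], and to average them, as in the *barycentric-proximal method* of Lehdili and Lemaire [9]. The averaged map is also the basic step of the federated algorithm FedProx [10].

Without a qualification condition, the pointwise sum $A+B$ may be too small. This led to the *variational sum* of Attouch, Baillon and Théra [2] and to the *extended sum* of Revalski and Théra [17]. Moudafi and Théra [11] showed that, for suitable step sizes, the weak cluster points of the averaged iterates of both schemes are zeros of the extended sum, provided that this sum is maximal monotone. For bounded operators, their estimates give an ergodic rate of order $n^{-1/2}$.

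We ask whether a better use of the same maps can give a better rate. For convex minimization it can. The maps are then gradient or proximal-gradient steps for a smoothed problem, and momentum improves $n^{-1/2}$ to $n^{-1}$; see Nesterov [14] and Woodworth and Srebro [18]. Woodworth, Wang, Smith, McMahan and Srebro [19] proved that $n^{-1}$ is also the optimal order for $n$ rounds of sufficiently large batches of stochastic proximal steps.

For monotone operators, the lower bounds known to us leave the question open. Those of Nemirovski and Yudin [13], and those for distributed saddle problems in [5], concern evaluations of the operators rather than of their resolvents. Those of Park and Ryu [15] and Jang and Ryu [8] concern a single nonexpansive or contractive map, which here means a single step size. Free step sizes change the problem, because one resolvent with a very large step nearly solves the inclusion for one operator. The bounds of [18, 19] allow all step sizes, but give only $n^{-1}$ in these settings.

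We construct a Lipschitz convex-concave function that is hard at all step sizes at once. It yields the following results in infinite dimension.

- For the resolvent of the extended sum, we find the optimal deterministic rate for every modulus (Theorem 4). An anchored form of either scheme attains it without knowing the modulus. Subdifferentials, or separate access to the two resolvents, reduce the number of rounds to its square root.
- For bounded operators, no deterministic method based on either map improves the ergodic rate $n^{-1/2}$. The same holds for randomized methods with bounded queries if the answers may contain arbitrarily small errors (Theorem 5).
- The gain from batches of stochastic proximal steps found in [19] disappears for convex-concave functions, when the queries are bounded and each uses a fresh sample (Theorem 5).

The lower bounds are the main contribution. As usual, the hard problem depends on the method and on $n$. The upper bounds adapt known arguments to enlargements.

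In what follows, $X$ is a real Hilbert space and $A,B:X\rightrightarrows X$ are maximal monotone. We write $J^A_\lambda=(I+\lambda A)^{-1}$, and $N_C$ denotes the normal cone operator of a closed convex set $C$. For $\varepsilon\ge0$, the *enlargement* of $A$ is
$$A^\varepsilon x=\{a:\ \langle a'-a,x'-x\rangle\ge-\varepsilon\ \text{ whenever } a'\in Ax'\}.$$
Its values are convex, and $\partial_\varepsilon f\subset(\partial f)^\varepsilon$. "Subdifferential" always refers to a proper lower semicontinuous convex function.

When $X$ is infinite-dimensional, we identify it with a product $H\times H$. By a *saddle operator* we mean an operator
$$(x,y)\mapsto\partial_xL(x,y)\times\partial_y(-L)(x,y),$$
where $L$ is Lipschitz, convex in $x$ and concave in $y$. Standard facts on monotone operators can be found in [3].

## 2. The Extended Sum and Splitting Methods

The extended sum is given by
$$(A\underset{e}{+}B)x=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}.$$
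By convexity, the weak and norm closures agree. This operator contains $A+B$, and it equals $\partial(f+g)$ when $A=\partial f$, $B=\partial g$ and $f+g$ is proper [17]. After a translation, computing its resolvent is the problem
$$(\mathcal Q)\qquad\text{find } \bar x\in X \text{ such that } 0\in\bar x+(A\underset{e}{+}B)\bar x.$$

For $\bar x\in X$ and $0<t\le1$, define, in the manner of Peetre's $K$-functional,
$$K(t)=\inf\Big\{\varepsilon+\|\bar x+a+b\|^2+t\big(\|a\|^2+\|b\|^2\big):\ \varepsilon\ge0,\ a\in A^\varepsilon\bar x,\ b\in B^\varepsilon\bar x\Big\}.$$
Since the enlargements increase with $\varepsilon$, the point $\bar x$ solves $(\mathcal Q)$ if and only if $K(t)\to0$ as $t\to0$. Note also that $\|\bar x\|^2\le3K(1)$.

A *modulus* is a nondecreasing function $\omega:(0,1]\to[0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing. At a solution, $K$ is a modulus, because it is an infimum of affine functions with nonnegative coefficients. Let $\mathcal C(\omega)$ be the class of pairs $(A,B)$ for which $(\mathcal Q)$ has a solution with $K\le\omega$. Every solvable problem belongs to one of these classes. The solution is unique, by Lemma 1(i) below.

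The maps of Passty and of Lehdili and Lemaire are, respectively,
$$T_\lambda=J^A_\lambda J^B_\lambda\qquad\text{and}\qquad T_\lambda=\tfrac12\big(J^A_{2\lambda}+J^B_{2\lambda}\big).\tag{1}$$
As in [11], the two parameters of the barycentric map are equal. We fix one of the two families in (1); all statements hold for either choice.

A *$T$-method with $n$ rounds* works as follows. In each round it chooses finitely many queries $(x,\lambda)\in X\times(0,\infty)$ and receives the points $T_\lambda x$. After round $n$ it returns a point $\hat x$. The queries and the output are arbitrary deterministic functions of the answers from earlier rounds. Memory is unlimited, and there is no linear span assumption.

A *$J$-method* is defined in the same way, but receives both $J^A_\lambda x$ and $J^B_\lambda x$. It can simulate one round of a $T$-method in two rounds.

We will use the following rescaling. For $\alpha,\sigma>0$, the pair
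$$\big(\alpha A(\cdot/\sigma),\ \alpha B(\cdot/\sigma)\big)\tag{2}$$
has the maps $\sigma T_{\alpha\lambda/\sigma}(\cdot/\sigma)$, and its resolvents transform in the same way. If $\alpha=\sigma$, the solution of $(\mathcal Q)$ is multiplied by $\sigma$, and $K$ by $\sigma^2$.

## 3. The Main Results

We begin with the upper bounds. Part (i) below uses the estimates of [11]. Part (ii) is an accelerated Douglas–Rachford method in the style of Chambolle and Pock [6] and Davis and Yin [7]. Part (iii) combines smoothing and restarts, as in [14, 18].

**Lemma 1.** *Let $\bar x$ solve $(\mathcal Q)$ and let $n\ge1$.*

(i) *If $\lambda_k=2/(k+1)$ and $x_k=T_{\lambda_k}\big((1-\lambda_k)x_{k-1}\big)$, then $\|x_n-\bar x\|^2\le16K(1/n)$.*

(ii) *If $\lambda_k=6/k$, $v_0=b_0=0$ and*
$$u_k=J^{A+I}_{\lambda_k}(v_{k-1}-\lambda_kb_{k-1}),\quad v_k=J^B_{\lambda_k}(u_k+\lambda_kb_{k-1}),\quad b_k=b_{k-1}+\frac{u_k-v_k}{\lambda_k},$$
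*then $\|v_n-\bar x\|^2\le37K(1/n^2)$.*

(iii) *There is a $T$-method with $n$ rounds such that $\|\hat x-\bar x\|^2\le25600\,K(1/n^2)$ whenever $A$ and $B$ are subdifferentials.*

**Proof.** We first show that, for $a\in A^\varepsilon w$ and $b\in B^\varepsilon w$,
$$\|T_\lambda x-w\|^2\le\|x-w-\lambda(a+b)\|^2+2\lambda^2(\|a\|^2+\|b\|^2)+4\lambda\varepsilon.\tag{3}$$
If $u=J^A_\lambda x$, then $\langle x-u-\lambda a,u-w\rangle\ge-\lambda\varepsilon$. Hence
$$\|J^A_\lambda x-w\|^2\le\|x-w-\lambda a\|^2+2\lambda\varepsilon.\tag{4}$$
For the barycentric map, (3) follows by averaging (4) and its analogue for $B$, both with step $2\lambda$, and using the parallelogram law. For Passty's map, put $v=J^B_\lambda x$ and $d=x-v-\lambda b$. Then $\langle d,v-w\rangle\ge-\lambda\varepsilon$, so
$$\|x-w-\lambda(a+b)\|^2=\|v-w-\lambda a+d\|^2\ge\|v-w-\lambda a\|^2-2\lambda\varepsilon-\lambda^2\|a\|^2.$$
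Applying (4) at $v$ gives (3).

(i) For $0<\lambda\le1$, set $\Theta_\lambda x=T_\lambda((1-\lambda)x)$. Inequality (3) and the convexity of $\|\cdot\|^2$ give
$$\|\Theta_\lambda x-\bar x\|^2\le(1-\lambda)\|x-\bar x\|^2+4\lambda K(\lambda).\tag{5}$$
For $k\le n$ we have $K(\lambda_k)\le n\lambda_kK(1/n)$. Therefore
$$k(k+1)\|x_k-\bar x\|^2\le(k-1)k\|x_{k-1}-\bar x\|^2+16nK(1/n).$$
Summing over $k$ proves (i).

(ii) Take $a\in A^\varepsilon\bar x$ and $b\in B^\varepsilon\bar x$, and put $r=\bar x+a+b$. Write $\lambda=\lambda_k$, $\tilde u=u_k-\bar x$, $\tilde v_k=v_k-\bar x$ and $\tilde b_k=b_k-b$. The definitions give
$$\Big\langle\frac{\tilde v_{k-1}-\tilde u}{\lambda}-\tilde b_{k-1}-\tilde u-r,\ \tilde u\Big\rangle\ge-\varepsilon,\qquad\langle\tilde b_k,\tilde v_k\rangle\ge-\varepsilon.$$
Take squared norms in the identity $\tilde v_k+\lambda\tilde b_k=\tilde u+\lambda\tilde b_{k-1}$. The two inequalities, together with $-2\langle r,\tilde u\rangle\le\|r\|^2+\|\tilde u\|^2$, yield
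$$\|\tilde v_k\|^2+\lambda^2\|\tilde b_k\|^2\le\|\tilde v_{k-1}\|^2-\|\tilde v_{k-1}-\tilde u\|^2-\lambda\|\tilde u\|^2+\lambda^2\|\tilde b_{k-1}\|^2+\lambda(\|r\|^2+4\varepsilon).$$
The first three terms on the right add up to at most $\|\tilde v_{k-1}\|^2/(1+\lambda)$. Multiply by $k^2$, note that $k^3/(k+6)\le(k-1)^2$ for $k\ge2$, and sum. We obtain
$$n^2\|\tilde v_n\|^2\le\tfrac17\|\bar x\|^2+36\|b\|^2+3n(n+1)(\|r\|^2+4\varepsilon).$$
Since $\|\bar x\|^2\le3(\|r\|^2+\|a\|^2+\|b\|^2)$, this proves (ii).

(iii) Let $A=\partial f$, $B=\partial g$ and $0<\lambda<1$. The contraction $\Theta_\lambda$ has a fixed point $\xi_\lambda$, and (5) gives $\|\xi_\lambda-\bar x\|^2\le4K(\lambda)$. Moreover,
$$\Theta_\lambda=\operatorname{prox}_{\lambda\chi}\circ(I-\lambda\nabla\psi),\qquad\psi(x)=\tfrac12\|x\|^2+\frac{h((1-\lambda)x)}{1-\lambda}.$$
Here $(\chi,h)=(f,g_\lambda)$ for Passty's map and $(\chi,h)=(0,f_{2\lambda}+g_{2\lambda})$ for the barycentric map, the subscripts denoting Moreau envelopes. The function $\psi$ is $1$-strongly convex, its gradient is $1/\lambda$-Lipschitz, and $\xi_\lambda$ minimizes $\psi+\chi$.

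Started at $y$, FISTA uses $k$ evaluations of $\Theta_\lambda$ to reach an objective error of at most $2\|y-\xi_\lambda\|^2/(\lambda(k+1)^2)$. This is [4, Theorem 4.4], whose proof is valid in Hilbert space. By strong convexity, for $\lambda=4^{-j}$, a run of $2^{j+3}$ steps divides the distance to $\xi_\lambda$ by at least $4$.

Starting from $y_0=0$, let $y_j$ be the result of this run from $y_{j-1}$. Put $\gamma_j=K(4^{-j})^{1/2}$. Then
$$\|y_j-\bar x\|\le\tfrac14\|y_{j-1}-\bar x\|+\tfrac52\gamma_j,\qquad\gamma_{j-1}\le2\gamma_j.$$
By induction, $\|y_j-\bar x\|\le5\gamma_j$. The last $y_j$ available after $n$ evaluations satisfies $n<2^{j+5}$, so $\gamma_j^2\le1024K(1/n^2)$. ∎

We now construct the hard operator. Let $X=H\times H$ and let $e_0,e_1,\dots,e_N$ be orthonormal in $H$. For $p\in H$, write $p_j=\langle p,e_j\rangle$ and $m(p)=p_1+\dots+p_N$. Put
$$\eta=\frac1{16N},\qquad\tau_j=1-4\eta j,\qquad\varphi(m)=\sqrt{4+2m},$$
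and define
$$C=\big\{p\in\operatorname{span}(e_0,\dots,e_N):\ p_0,\dots,p_N\ge0,\ m(p)\le1,\ p_0\le\varphi(m(p))\big\},$$
$$\Phi(p)=3\big(p_0-\varphi(m(p))\big)-\tfrac12m(p)^2+\sum_{j=1}^N\tau_jp_j,$$
$$Sp=\sum_{j=1}^N\Big(\sum_{j<i\le N}p_i-\sum_{1\le i<j}p_i\Big)e_j.$$
The set $C$ is compact and convex, and $\|p\|^2\le7$ on $C$. The function $\Phi$ is concave on $C$, because $-3\varphi''=3/\varphi^3\le3/8$ on $[0,1]$. The linear operator $S$ is skew.

Let $D=C\times C$. The map
$$F(p,q)=\big(-\nabla\Phi(p)-Sq,\ -\nabla\Phi(q)-Sp\big)$$
is continuous and monotone on $D$. Hence $F+N_D$ is maximal monotone, and it is surjective because $D$ is bounded. It follows that
$$Gz=\{-s:\ s\in D,\ -z\in F(s)+N_D(s)\}$$
defines a maximal monotone operator with full domain, whose values have norm at most $\sqrt{14}$.

In fact, $G$ is the saddle operator of
$$L(x,y)=\max_{p\in C}\min_{q\in C}\big\{\Phi(p)-\langle p,x\rangle+\langle p,Sq\rangle-\Phi(q)+\langle q,y\rangle\big\}.$$
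This function is Lipschitz, and it is convex-concave by the minimax theorem. The relation $-(p,q)\in G(x,y)$ says that $(p,q)$ is a saddle point of the expression in braces. It implies $-p\in\partial_xL(x,y)$ and $-q\in\partial_y(-L)(x,y)$. Thus $G$ is contained in the saddle operator of $L$, and maximality gives equality.

The resolvent is $J^G_\lambda z=z+\lambda s$, where $s$ is the unique solution of
$$-z\in\lambda s+F(s)+N_D(s).\tag{6}$$
Let $C_k=C\cap\operatorname{span}(e_0,\dots,e_k)$. Denote by $s^k(z,\lambda)$ the unique solution of (6) with $C_k\times C_k$ in place of $D$. Its coordinates depend only on $\lambda$ and on the coordinates of $z$ along $e_0,\dots,e_k$.

The next lemma is the key step. It says that a query nearly orthogonal to $e_0$ uncovers at most one new direction among $e_1,\dots,e_N$, whatever the step size. The displacement along $e_0$ prevents long steps from using new directions. For short steps, the skew term allows only the first new direction to be used.

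**Lemma 2.** *Let $1\le k\le N$. Suppose that $z=(x,y)$ satisfies $|x_j|,|y_j|\le\eta$ for $j=0$ and for $k\le j\le N$. Then, for every $\lambda>0$,*
$$J^G_\lambda z=z+\lambda s^k(z,\lambda).$$

**Proof.** Write $s^k(z,\lambda)=(p,q)$. The point $p$ maximizes the concave function
$$p'\mapsto\Phi(p')+\langle p',Sq-x\rangle-\tfrac\lambda2\|p'\|^2\tag{7}$$
over $C_k$. The same holds for $q$, with $Sp-y$ in place of $Sq-x$. By symmetry, it suffices to prove that $p$ maximizes (7) over $C$.

First maximize over the coordinate along $e_0$. This produces the term
$$h(m)=\max_{0\le t\le\varphi(m)}\Big\{3(t-\varphi(m))-x_0t-\tfrac\lambda2t^2\Big\}.$$
The maximizer is $t=\min\{\varphi(m),(3-x_0)/\lambda\}$. Since $\varphi'=1/\varphi$, the function $h$ is continuously differentiable on $[0,1]$, with
$$-h'(m)=\min\Big\{\frac3{\varphi(m)},\ \lambda+\frac{x_0}{\varphi(m)}\Big\}.$$
Set $c=-h'(m(p))$ and $\ell=\min\{1,\lambda\}$. As $2\le\varphi<3$, we have
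$$\ell-\eta\le c\le\lambda+\eta.$$

After this partial maximization, (7) becomes a differentiable concave function on the simplex $\{\theta\in\mathbb R^N_+:\sum_j\theta_j\le1\}$. Its partial derivatives at $(p_1,\dots,p_N)$ are
$$\pi_j=\tau_j-x_j-c-m(p)+(Sq)_j-\lambda p_j.$$
This point is optimal among the points of the simplex supported on the first $k$ coordinates. Setting the other coordinates to zero maps the simplex into itself. By the first-order optimality condition, it is therefore enough to prove that $\pi_j\le0$ for $j>k$.

Put
$$\rho=\tau_k-\ell-m(p)-m(q)-2\eta.$$
For $j>k$ we have $p_j=0$, $(Sq)_j=-m(q)$ and $\tau_j\le\tau_k-4\eta$. Hence $\pi_j\le\rho$.

Suppose that $\rho>0$. Then $\lambda<1$, $m(p)<1$ and $m(q)<1$. In particular, $p_k$ can be increased within the simplex, so $\pi_k\le0$. Since $(Sq)_k=q_k-m(q)$, this gives
$$0\ge\pi_k\ge\rho+q_k-\lambda p_k.$$
The same argument for $q$ gives $0\ge\rho+p_k-\lambda q_k$. Adding the two inequalities, we find
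$$0\ge2\rho+(1-\lambda)(p_k+q_k)>0,$$
a contradiction. Thus $\rho\le0$. ∎

We also need some points of the graph of $G$. Let $V=\{(x,y):x_0=y_0=0\}$, let $P$ be the orthogonal projection onto $V$, and put $d_k=\frac12(e_k,e_k)$.

Take $\theta\in C$ with $\theta_0=0$, and set
$$p=\theta+\varphi(m(\theta))e_0,\qquad u=\sum_{j=1}^N(\tau_j-m(\theta))e_j+S\theta.$$
Then $\nabla\Phi(p)+Sp-u$ is the gradient at $p$ of the function $p'\mapsto3(p'_0-\varphi(m(p')))$. This function attains its maximum over $C$ at $p$, so its gradient lies in $N_C(p)$. Thus $-(p,p)\in G(u,u)$.

We apply this with $\theta=0$ and with $\theta=e_k/2$. All coordinates of $u$ then lie in $[-1,1]$, and in the second case $u_k=\tau_k-\frac12\ge\frac14$. We obtain points $w_0,w_1,\dots,w_N\in V$, each of squared norm at most $2N$, such that
$$0\in PGw_0,\qquad-d_k\in PGw_k,\qquad\langle d_k,w_k\rangle\ge\tfrac14\qquad(1\le k\le N).\tag{8}$$

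Next, $\nabla\Phi(0)-3e_0=\sum_{j=1}^N(\tau_j-\frac32)e_j$ belongs to $N_C(0)$. Hence $0\in G(3e_0,3e_0)$. By monotonicity,
$$\langle s,z\rangle\le\langle s,(3e_0,3e_0)\rangle\le6\sqrt6<15\qquad\text{whenever }-s\in Gz.\tag{9}$$

We pair $G$ with an operator that erases the displacement along $e_0$. Let $\kappa>0$ and $U=2P-I$, and define
$$\begin{aligned}&A=3\kappa\,\partial(|x_0|+|y_0|),&&B=\kappa G&&\text{for Passty's map},\\&A=\tfrac\kappa2G,&&B=\tfrac\kappa2UGU&&\text{for the barycentric map}.\end{aligned}\tag{10}$$
These are saddle operators: the first comes from $3\kappa(|x_0|-|y_0|)$, and $UGU$ is $G$ with $e_0$ replaced by $-e_0$. Their values have norm at most $\sqrt{18}\,\kappa$. In both cases,
$$T_\lambda z=PJ^G_{\kappa\lambda}z\qquad(z\in V).\tag{11}$$
For the barycentric map, this follows from $Uz=z$. For Passty's map, the two $e_0$-coordinates of $J^B_\lambda z$ lie in $[0,\sqrt6\,\kappa\lambda]$, so $J^A_\lambda$ sets them to zero.

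Moreover, if $z\in V$ and $-s\in Gz$, there are $a\in Az$ and $b\in Bz$ with
$$a+b=-\kappa Ps,\qquad\|a\|^2+\|b\|^2\le26\kappa^2.\tag{12}$$
Take $(a,b)=(\kappa(s-Ps),-\kappa s)$ in the first case, and $(a,b)=(-\frac\kappa2s,-\frac\kappa2Us)$ in the second.

**Lemma 3.** *Let $H$ be infinite-dimensional, $N>n$ and $\kappa>0$. For every $T$-method with $n$ rounds, the vectors $e_0,\dots,e_N$ can be chosen so that its output on the pair (10) is orthogonal to $d_{n+1},\dots,d_N$. The same holds after any prescribed rescaling (2).*

**Proof.** We use a resisting oracle [13]. Once the queries of round $k$ are known, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to both components of every query point so far. Answer each query $(z,\lambda)$ of this round by
$$z+\kappa\lambda\,Ps^k(Pz,\kappa\lambda).\tag{13}$$
This vector is determined by $z$, $\lambda$ and $e_1,\dots,e_k$, so it can be computed before the other directions are chosen.

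After round $n$, complete the orthonormal family with $e_{n+1},\dots,e_N$ and $e_0$. Choose these vectors orthogonal to both components of all query points and of the output. Each query point of round $k$ now lies in $V$ and satisfies the hypothesis of Lemma 2. By that lemma and (11), the answer (13) equals $T_\lambda z$. The simulated run is therefore the true run.

For a rescaled pair, rescale the queries and answers as in (2). ∎

**Theorem 4.** *Let $X$ be infinite-dimensional, let $\omega$ be a modulus and let $n\ge1$. The infimum, over deterministic methods with $n$ rounds, of the worst-case value of $\|\hat x-\bar x\|^2$ for $(\mathcal Q)$ is as follows, up to absolute constant factors.*

| Class of pairs | $T$-methods | $J$-methods |
|---|---|---|
| All pairs in $\mathcal C(\omega)$ | $\omega(1/n)$ | $\omega(1/n^2)$ |
| Pairs of subdifferentials in $\mathcal C(\omega)$ | $\omega(1/n^2)$ | $\omega(1/n^2)$ |

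*The lower bound of order $\omega(1/n)$ already holds for pairs of saddle operators.*

**Proof.** The upper bounds follow from Lemma 1 and the properties of a modulus. Note that each iteration in Lemma 1(ii) takes two rounds of a $J$-method, since $J^{A+I}_\lambda x=J^A_{\lambda/(1+\lambda)}(x/(1+\lambda))$. For $n=1$, the output $0$ suffices. For the lower bounds we may assume that $\omega>0$.

*Lower bound for $T$-methods.* Consider the pair (10) with $N=2n$ and $\kappa=4N$. Since $G$ has full domain, $\kappa G+N_V$ is maximal monotone. By Minty's theorem, there are $\bar z\in V$ and $s$ such that
$$-s\in G\bar z,\qquad\bar z=\kappa Ps.$$
By (12), the point $\bar z$ solves $(\mathcal Q)$ and $K(t)\le416N^2t$.

We need a second bound on $K$ for larger $t$. By (9), $\|\bar z\|^2=\kappa\langle s,\bar z\rangle\le15\kappa$. If $-s'\in Gz'$, then $\langle s',\bar z\rangle\ge0$, because all coordinates of $s'$ and $\bar z$ are nonnegative. Together with (9), this gives
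$$\langle-s',z'-\bar z\rangle\ge-15.$$
Thus $0\in G^{15}\bar z$, and so $0\in A^{15\kappa}\bar z\cap B^{15\kappa}\bar z$. Taking $a=b=0$ yields $K(t)\le30\kappa=120N$. Altogether,
$$K(t)\le416N\min\{1,Nt\}.\tag{14}$$

Next we locate $\bar z$. Since $\bar z-w_k\in V$, the monotonicity of $G$ and (8) give $\langle d_k-\bar z/\kappa,\ \bar z-w_k\rangle\ge0$. Hence, for $1\le k\le N$,
$$\langle d_k,\bar z\rangle\ge\frac14+\frac{\langle\bar z,\bar z-w_k\rangle}{\kappa}\ge\frac14-\frac{\|w_k\|^2}{4\kappa}\ge\frac18.$$
The vectors $\sqrt2\,d_k$ are orthonormal. Every $\hat z$ orthogonal to $d_{n+1},\dots,d_N$ therefore satisfies $\|\hat z-\bar z\|^2\ge N/64$.

Rescale by (2) with $\alpha=\sigma$ and $\sigma^2=\omega(1/N)/(416N)$. The new pair belongs to $\mathcal C(\omega)$, by (14) and the inequality $\omega(1/N)\min\{1,Nt\}\le\omega(t)$. Lemma 3 provides directions for which the squared error of the given method is at least
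$$\frac{\sigma^2N}{64}\ge\frac{\omega(1/n)}{53248}.$$

*Lower bound for subdifferentials.* We adapt the alternating chain of [1, 18]. Let $N=2n$ and let $e_1,\dots,e_N$ now be orthonormal in $X$. Write $x_j=\langle x,e_j\rangle$, with the convention $x_0=1$. With sums over $1\le j\le N$, put
$$f(x)=\frac{N^2}2\sum_{j\text{ odd}}(x_j-x_{j-1})^2,\qquad g(x)=\frac{N^2}2\sum_{j\text{ even}}(x_j-x_{j-1})^2.$$
Each proximal map acts on disjoint blocks of at most two consecutive coordinates. If $x_j=0$ for $j\ge k$, it changes only $x_1,\dots,x_k$. Choosing the directions as in Lemma 3, we can thus make the output of a given $J$-method orthogonal to $e_{n+1},\dots,e_N$.

Let $\bar x$ minimize $\frac12\|\cdot\|^2+f+g$. Truncating the coordinates to $[0,1]$ does not increase this function, so $0\le\bar x_j\le1$. Summing the optimality conditions from $j$ to $N$ gives
$$N^2(\bar x_{j-1}-\bar x_j)=\sum_{i=j}^N\bar x_i\in[0,N-j+1].$$
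It follows that $\bar x_j\ge1-(N+1)/(2N)\ge1/4$. The squared error is therefore at least $N/32$.

The same identity gives $\|\nabla f(\bar x)\|^2+\|\nabla g(\bar x)\|^2\le2N^3$ and $f(\bar x)+g(\bar x)\le N/2$. Since $f,g\ge0$, we have $0\in\partial_{N/2}f(\bar x)\cap\partial_{N/2}g(\bar x)$. Using either the gradients or $a=b=0$ in the definition of $K$, we get
$$K(t)\le2N\min\{1,N^2t\}.$$
Rescaling with $\alpha=\sigma$ and $\sigma^2=\omega(1/N^2)/(2N)$ gives a pair in $\mathcal C(\omega)$ with squared error at least $\omega(1/n^2)/256$. This proves both lower bounds for $J$-methods. The remaining one follows because a $T$-method can be simulated by a $J$-method with twice as many rounds. ∎

We turn to the ergodic rate for the problem
$$(\mathcal P)\qquad\text{find } x\in X \text{ such that } 0\in(A+B)x.$$
Let $\mathcal B(M,R)$ consist of the pairs with full domains and values of norm at most $M$, for which $(\mathcal P)$ has a solution of norm at most $R$. For these pairs, $A+B$ is maximal monotone and equals the extended sum. We measure the error by
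$$\operatorname{gap}(\hat x)=\sup\{\langle c,\hat x-w\rangle:\ \|w\|\le R,\ c\in(A+B)w\}\ \ge0.$$
For saddle operators, this quantity is at most the duality gap restricted to the same ball. The lower bounds below therefore apply to that gap too.

We also consider a *sampled version* of $(\mathcal P)$. In it, $A+B$ is replaced by the mean of finitely many maximal monotone operators $G_i$ with full domains and values of norm at most $M$. The mean is assumed to have a zero of norm at most $R$. A query $(x,\lambda)$ is answered by $(i,J^{G_i}_\lambda x)$, where $i$ is drawn uniformly and independently for each query.

A *randomized* method has measurable rules that may also depend on a random seed. We call it *$\Gamma$-bounded* if it always makes at most $\Gamma$ queries, and its query points and output always have norm at most $\Gamma$.

**Theorem 5.** *Let $X$ be infinite-dimensional, let $n\ge1$ and $M,R,\Gamma,\delta>0$, and put $\Delta=MR/\sqrt{n+1}$.*

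(i) *On $\mathcal B(M,R)$, the iteration $x_k=T_\lambda x_{k-1}$, with $x_0=0$ and a suitable constant step, gives a mean of $x_0,\dots,x_n$ with gap at most $3\Delta$. Every deterministic $T$-method with $n$ rounds has gap at least $\Delta/24$ on some pair of saddle operators in $\mathcal B(M,R)$.*

(ii) *For every $\Gamma$-bounded randomized $T$-method with $n$ rounds, there are such a pair and a rule for answering queries with error at most $\delta$, for which the expected gap is at least $\Delta/48$.*

(iii) *In the sampled version, one query per round suffices for an expected gap of at most $3\Delta$. Every $\Gamma$-bounded randomized method with $n$ rounds and exact answers has expected gap at least $\Delta/48$ on some finite family of saddle operators.*

**Proof.** Put $N=n+1$.

*Upper bounds.* Let $\|w\|\le R$ and $c\in(A+B)w$. Inequality (3) with $\varepsilon=0$ gives
$$2\lambda\langle c,x_k-w\rangle\le\|x_k-w\|^2-\|x_{k+1}-w\|^2+8\lambda^2M^2.$$
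Summing over $0\le k\le n$ bounds the gap by $R^2/(2\lambda N)+4\lambda M^2$. This is at most $3\Delta$ for $\lambda=R/(M\sqrt{8N})$.

For the sampled version we use the standard argument of stochastic approximation [12]. Starting from $x_0=0$, let $x_{k+1}=x_k-\lambda g_k$ be the point returned for the query $(x_k,\lambda)$. Then $\|g_k\|\le M$. Let $\bar g_k$ be the conditional mean of $g_k$ given the past, and let $c$ be the mean of elements $c_i\in G_iw$.

When the index $i$ is drawn, monotonicity gives
$$\langle g_k-c_i,x_k-w\rangle\ge\lambda\langle g_k-c_i,g_k\rangle\ge-\lambda M^2/4.$$
Average over $i$ and sum over $0\le k\le n$. Since $\sum_k\langle g_k,x_k-w\rangle\le R^2/(2\lambda)+\lambda M^2N/2$, we obtain
$$\sum_k\langle c,x_k-w\rangle\le\frac{R^2}{2\lambda}+\frac34\lambda M^2N+\sum_k\langle\bar g_k-g_k,x_k\rangle+R\Big\|\sum_k(\bar g_k-g_k)\Big\|.$$
The right side does not depend on $(w,c)$. Its third term has mean zero, and its fourth has mean at most $RM\sqrt N$. The choice $\lambda=R/(M\sqrt N)$ gives the claim for the mean of $x_0,\dots,x_n$.

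*Lower bound in (i).* By (2), we may take $M=\sqrt{18}$ and $R=\sqrt{2N}$, so that $\Delta=6$. By (8) and (12), the pair (10) with $\kappa=1$ belongs to $\mathcal B(M,R)$, and $-d_N\in(A+B)w_N$. Hence
$$\operatorname{gap}(\hat z)\ge\tfrac14-\langle d_N,\hat z\rangle.\tag{15}$$
Lemma 3 makes the last term vanish, and $1/4=\Delta/24$.

*Lower bounds in (ii) and (iii).* We keep this normalization, which changes $\Gamma$ and $\delta$ only by fixed factors. As in [18, 19], we choose the directions at random. Split an orthonormal family in $H$ into blocks $E_0,\dots,E_N$ of $\nu$ vectors each. For $1\le j\le N$, draw $e_j$ uniformly and independently from $E_j$. In each case we define a problem and an auxiliary run of the method.

- For (ii), draw $e_0$ uniformly and independently from $E_0$, and use the pair (10). In round $k$ of the auxiliary run, answer by (13).
- For (iii), use the $2\nu$ operators $G$ obtained by taking $e_0=\pm e$ with $e\in E_0$. The points $w_0$ and $w_N$ are the same for all of them. The components along $E_0$ of the values used in (8) cancel in the mean. Hence $w_0$ is a zero of the mean and (15) holds. In round $k$ of the auxiliary run, answer by the sampled index and $z+\lambda s^k(z,\lambda)$, formed with the sampled $e_0$.

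In either auxiliary run, a query of round $k$ is independent of $e_k,\dots,e_N$ and of the vector $e_0$ associated with that query. The output is independent of $e_N$.

Put $\eta'=\min\{\eta,\delta/3\}$. Call the run *good* if, in each of these cases, both components of the point have inner products of absolute value at most $\eta'$ with the directions just listed. By Bessel's inequality, a point of norm at most $\Gamma$ violates this bound for at most $(\Gamma/\eta')^2$ vectors of a block. The run therefore fails to be good with probability at most
$$\frac{(\Gamma+1)(N+1)\Gamma^2}{\nu\,\eta'^2}.$$
Choose $\nu$ so that this is at most $1/3$.

In case (iii), Lemma 2 shows that all answers in a good run are exact. By induction on the rounds, a good run coincides with the true run.

In case (ii), Lemma 2 and (11) show that each answer in a good run equals $T_\lambda Pz+z-Pz$. Since $T_\lambda$ is nonexpansive, this is within $2\|z-Pz\|\le2\sqrt2\,\eta'\le\delta$ of $T_\lambda z$. Let the answering rule return (13) whenever its error is at most $\delta$, and the exact value otherwise. A good run then again coincides with the true run.

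On a good run, (15) gives a gap of at least $\frac14-\eta\ge\frac3{16}$. The gap is always nonnegative, so its expectation is at least $\frac18=\Delta/48$. This expectation includes the random choice of the problem. Hence the bound holds for at least one fixed problem. ∎

The lower bounds for $T$-methods concern one of the families (1) at a time. They do not cover two independent parameters in the barycentric map, or the use of both orders of composition. We also leave open whether Theorem 5(ii) holds with $\delta=0$.

**Corollary 6.**

- *Whenever $(\mathcal Q)$ has a solution, the iterations of Lemma 1(i) and (ii) converge strongly to it. Neither maximality of the extended sum nor local boundedness of an enlargement is needed.*
- *Let $X$ be infinite-dimensional and $\omega(t)=t^\beta$, with $0<\beta\le1$. As $\delta\to0$, the number of rounds needed to guarantee $\|\hat x-\bar x\|\le\delta$ on $\mathcal C(\omega)$ is of order $\delta^{-2/\beta}$ for deterministic $T$-methods. It is of order $\delta^{-1/\beta}$ for deterministic $J$-methods, and also for deterministic $T$-methods on subdifferentials.*
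- *In infinite dimension, no deterministic use of inertia, over-relaxation, Anderson mixing or extrapolation in the step size, based only on the values of one family (1), improves the worst-case order $n^{-1/2}$ for Lipschitz convex-concave problems. This includes the saddle-point form of FedProx with two clients, when the server sees only the average of their answers.*

## References

[1] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," Advances in Neural Information Processing Systems, **28**, 2015.

[2] H. Attouch, J.-B. Baillon and M. Théra, "Variational sum of monotone operators," J. Convex Anal., **1**, 1994, p. 1–29.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," SIAM J. Imaging Sci., **2**, 2009, p. 183–202.

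[5] A. Beznosikov, V. Samokhin and A. Gasnikov, "Distributed saddle-point problems: lower bounds, near-optimal and robust algorithms," arXiv:2010.13112.

[6] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," J. Math. Imaging Vision, **40**, 2011, p. 120–145.

[7] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," Set-Valued Var. Anal., **25**, 2017, p. 829–858.

[8] U. Jang and E. K. Ryu, "Higher-order derivatives do not accelerate the computation of fixed points," arXiv:2607.05947, 2026.

[9] N. Lehdili and B. Lemaire, "The barycentric proximal method," Comm. Appl. Nonlinear Anal., **6**, 1999, p. 29–47.

[10] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar and V. Smith, "Federated optimization in heterogeneous networks," Proceedings of Machine Learning and Systems, **2**, 2020.

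[11] A. Moudafi and M. Théra, "Ergodic convergence to a zero of the extended sum," Rapport de recherche 2000-15, LACO, Université de Limoges, 2000.

[12] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," SIAM J. Optim., **19**, 2009, p. 1574–1609.

[13] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Yu. Nesterov, "Smooth minimization of non-smooth functions," Math. Program., **103**, 2005, p. 127–152.

[15] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," Proceedings of the 39th International Conference on Machine Learning, 2022.

[16] G. B. Passty, "Ergodic convergence to a zero of the sum of monotone operators in Hilbert space," J. Math. Anal. Appl., **72**, 1979, p. 383–390.

[17] J. P. Revalski and M. Théra, "Enlargements and sums of monotone operators," Nonlinear Anal., **48**, 2002, p. 505–519.

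[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," Advances in Neural Information Processing Systems, **29**, 2016; arXiv:1605.08003.

[19] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," Advances in Neural Information Processing Systems, **31**, 2018; arXiv:1805.10222.
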